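# The kernel Wasserstein distance as a multiscale Hellinger distance: a sharp smoothness threshold and sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite kernel $K$ on $\mathbb R^d$ assigns to each probability measure a Gaussian measure on a reproducing kernel Hilbert space (RKHS). The Sinkhorn divergences between these Gaussian measures range from the squared Maximum Mean Discrepancy to the squared kernel Wasserstein distance $W_K^2$. For Matérn kernels, the first endpoint is a squared negative Sobolev norm. This work identifies the second. If the kernel has smoothness $\alpha<1$, as the Laplacian kernel does, then for *all* Borel probability measures $W_K^2$ is comparable to $\sum_{j\ge0}4^{-\alpha j}h_j^2$, where $h_j$ is the Hellinger distance between spline histograms of mesh $2^{-j}$. Thus $W_K$ is, up to constants, the Hellinger distance after *one fixed Markov kernel*. No such Markov kernel exists for $\alpha\ge1$ or for the Gaussian kernel. For $\alpha<1$ we deduce sharp comparisons with optimal transport on $\mathbb R^d$, and we determine the mean squared error of the finite sample approximation, up to constants, for every distribution and sample size.

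## 1 Introduction

This work is concerned with the 2-Wasserstein distance between Gaussian measures defined by RKHS means and covariance operators. This *kernel Wasserstein distance* [15, 16, 24] can be computed from Gram matrices. Minh [14] placed it at the endpoint $\epsilon=0$ of a family of *kernel Gaussian-Sinkhorn divergences*, whose other endpoint is the Maximum Mean Discrepancy (MMD) [9].

For $\epsilon>0$, these divergences are continuous in the Hilbert-Schmidt norm, which yields dimension-independent sample bounds [14]. The argument fails at $\epsilon=0$, and the sample complexity there is left open in [14, Section 4.3] for infinite-dimensional spaces. The experiments in [14], with the Laplacian and Gaussian kernels, report much slower convergence at this endpoint.

Behind this lies a more basic question. The MMD has a concrete meaning on the input space: for a Matérn kernel, it is a Sobolev norm of the difference of the two measures. The kernel Wasserstein distance is instead defined through square roots of noncommuting operators. *What does it measure on the input space? In particular, is it a classical statistical distance between blurred versions of the two measures?* To our knowledge, this question has not been studied. The answer turns out to be opposite for the two kernels above.

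**Contributions of this work**

1. For kernels of smoothness $0<\alpha<1$, we prove that the kernel Wasserstein distance is equivalent to an explicit *multiscale Hellinger distance*. No density, moment, support or doubling condition is imposed on the measures.
2. We prove that the threshold $\alpha=1$ is *sharp*. For $\alpha\geq 1$, and for the Gaussian kernel, the distance is not equivalent to the Hellinger distance after any Markov kernel.
3. For the Laplacian kernel, we show that the distance lies between constant multiples of the truncated 1-Wasserstein distance and of its square root. Both exponents are optimal and *independent of the dimension*.
4. For $0<\alpha<1$, we give a two-sided formula for the sampling error, valid for every distribution. For the Laplacian kernel on $[0,1]^d$, $d\ge2$, the worst-case mean squared error has order $n^{-1/d}$, and no estimator improves on it.

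## 2 Background and previous work

Let $K$ be a bounded, continuous, positive definite kernel on $\mathbb R^d$, with RKHS $\mathcal H_K$ and feature map $\Phi(x)=K(x,\cdot)$. For a Borel probability measure $\rho\in\mathcal P(\mathbb R^d)$, set
$$\mu_\rho=\int\Phi\,d\rho,\qquad C_\rho=\int(\Phi-\mu_\rho)\otimes(\Phi-\mu_\rho)\,d\rho,\qquad \mathcal N_\rho=\mathcal N(\mu_\rho,C_\rho).$$
The kernel Wasserstein distance is $W_K(\rho,\nu)=W_2(\mathcal N_\rho,\mathcal N_\nu)$.

**Entropic regularization.** Let $\mathrm{OT}^\epsilon(G_1,G_2)$ be the minimum of $\int\|u-w\|^2d\pi+\epsilon\,\mathrm{KL}(\pi\|G_1\otimes G_2)$ over couplings $\pi$ of $G_1,G_2$. The kernel Gaussian-Sinkhorn divergence is the debiased cost [5, 14]
$$S_K^\epsilon(\rho,\nu)=\mathrm{OT}^\epsilon(\mathcal N_\rho,\mathcal N_\nu)-\tfrac12\mathrm{OT}^\epsilon(\mathcal N_\rho,\mathcal N_\rho)-\tfrac12\mathrm{OT}^\epsilon(\mathcal N_\nu,\mathcal N_\nu).$$

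**Theorem 1 (Closed forms; [8], [13], see [14, Section 2]).** *Let $G_i=\mathcal N(m_i,C_i)$, $i=1,2$, be Gaussian measures on a separable Hilbert space, and let $s_1\ge s_2\ge\cdots$ be the singular values of $C_1^{1/2}C_2^{1/2}$. Then*
$$W_2^2(G_1,G_2)=\|m_1-m_2\|^2+\operatorname{Tr}C_1+\operatorname{Tr}C_2-2\sum_i s_i,$$
$$\mathrm{OT}^\epsilon(G_1,G_2)=W_2^2(G_1,G_2)+\frac\epsilon2\sum_i\chi(4s_i/\epsilon),$$
*where $\chi(t)=1+t-\sqrt{1+t^2}+\log\frac{1+\sqrt{1+t^2}}2$.*

**Hellinger distance and measurements.** We write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The covariance part of $W_2$ is the Bures distance. Between density operators, it is the largest Hellinger distance obtainable by a quantum measurement [7], and the best measurement depends on the pair. For the trace distance between general states, a single fixed measurement is known to lose a factor growing with the dimension [11].

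Bach [1, Section 4.1] used a fixed measurement to bound divergences between RKHS covariance operators from below by classical divergences between smoothed measures. He also estimated the gap for strictly positive Lipschitz densities. Our lower bound is a measurement argument of this kind. The main new point is that, for a suitable multiscale measurement, it can be reversed for all measures. Our negative result starts from the two-point configuration used by Tsang, Nair and Lu [19] to show that direct imaging is suboptimal.

**Multiscale bounds and sample complexity.** Weighted $\ell^1$ sums over scales bound Wasserstein distances from above [6, 22] and characterize transport with concave power costs [18]. Castellanos, Korba, Mozharovskyi and Janati [2] obtained upper rates for the kernel Bures distance by way of the trace norm. The estimates below are two-sided.

**Notation.** We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, constants depend only on $K$, $d$ and the spline order $m$ introduced below. The Euclidean norm is $|\cdot|$, the norm of $\mathcal H_K$ is $\|\cdot\|$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Fractions $0/0$ are read as $0$.

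## 3 The kernel Wasserstein distance as a Hellinger distance

**Assumption 1 (Smoothness $\alpha>0$).** $K(x,y)=\int e^{i\xi\cdot(x-y)}\lambda(\xi)\,d\xi$, where $\lambda$ is even and $\lambda(\xi)\asymp\langle\xi\rangle^{-d-2\alpha}$.

This holds for the Matérn kernel of smoothness $\alpha$. In particular, it holds with $\alpha=1/2$ for the Laplacian kernel $e^{-a|x-y|}$. It implies that $\mathcal H_K=H^s(\mathbb R^d)$ with equivalent norms, where $s=\alpha+d/2$ [23, Corollary 10.13]. Thus $\mathrm{MMD}_K(\rho,\nu)\asymp\|\rho-\nu\|_{H^{-s}}$.

Fix an integer $m\ge3$. Let $N_m$ be the $m$-fold convolution of $\mathbf 1_{[0,1)}$, so that $N_3$ is the quadratic B-spline. For $j\ge0$ and $k\in\mathbb Z^d$, put
$$\psi_{jk}(x)=\prod_{i=1}^dN_m(2^jx_i-k_i),\qquad \rho_{jk}=\int\psi_{jk}\,d\rho .$$
Since $\sum_k\psi_{jk}=1$, the sequence $(\rho_{jk})_k$ is a probability vector, the spline histogram of $\rho$ at mesh $2^{-j}$.

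**Definition 1 (Multiscale Hellinger distance).** For $\rho,\nu\in\mathcal P(\mathbb R^d)$, let
$$h_j^2(\rho,\nu)=\sum_{k\in\mathbb Z^d}\big(\sqrt{\rho_{jk}}-\sqrt{\nu_{jk}}\big)^2,\qquad D_{\alpha,m}^2(\rho,\nu)=\sum_{j\ge0}4^{-\alpha j}h_j^2(\rho,\nu).$$

**Theorem 2 (Multiscale Hellinger characterization).** *Let Assumption 1 hold with $0<\alpha<1$, and let $m\geq3$. Then*
$$W_K(\rho,\nu)\asymp D_{\alpha,m}(\rho,\nu)\qquad\text{for all }\rho,\nu\in\mathcal P(\mathbb R^d).$$

Let $T$ be the Markov kernel that sends $x$ to $(j,k)$ with probability $(1-4^{-\alpha})4^{-\alpha j}\psi_{jk}(x)$. Theorem 2 states that $W_K(\rho,\nu)\asymp\mathrm{Hel}(T\rho,T\nu)$. For smoother kernels, no choice of $T$ has this property.

**Theorem 3 (Sharpness of the smoothness threshold).** *Let $K$ satisfy Assumption 1 with $\alpha\ge1$, or let $K(x,y)=e^{-a|x-y|^2}$, $a>0$. There is no Markov kernel $T$ from $\mathbb R^d$ to any measurable space such that, for some $0<c\le C<\infty$,*
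$$c\,W_K(\rho,\nu)\le\mathrm{Hel}(T\rho,T\nu)\le C\,W_K(\rho,\nu)\tag{1}$$
*for all probability measures $\rho,\nu$ that are each supported on at most two points of the segment $[0,e_1]$.*

**Discussion of results.** Under Assumption 1, $W_K$ is equivalent to a Hellinger distance after a fixed Markov kernel *if and only if* $\alpha<1$. In that range, the noncommutativity of the covariance operators affects the distance by at most a constant factor.

For two samples of size $n$ and $m=3$, each histogram has at most $3^dn$ nonzero entries, and the levels $j>J$ contribute $O(4^{-\alpha J})$. In fixed dimension, $O(nJ)$ histogram updates therefore determine $W_K^2$ up to a constant factor and this additive error. The Gram matrix formula requires the spectrum of an $n\times n$ matrix.

The condition $m\ge3$ is needed for the Laplacian kernel. With $m=2$, one has $h_j^2(\delta_0,\delta_{te_1})\ge2^jt$ whenever $2^jt\le1$. Hence $D_{1/2,2}^2\gtrsim t\log(1/t)$, whereas $W_K^2\asymp t$.

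**Comparison with distances on the input space.** Let $\mathcal T_\beta(\rho,\nu)$ be the optimal transport cost for the cost function $\min(1,|x-y|)^\beta$.

**Corollary 1 (Comparison with optimal transport).** *Let Assumption 1 hold with $0<\alpha<\beta\le1$. With constants that may also depend on $\beta$,*
$$\mathcal T_\beta(\rho,\nu)\lesssim W_K(\rho,\nu)\lesssim\mathcal T_{2\alpha}(\rho,\nu)^{1/2}\qquad\text{for all }\rho,\nu\in\mathcal P(\mathbb R^d).$$
*Each bound is attained up to constants by pairs at arbitrarily small positive distance. In particular, $\mathcal T_1\lesssim W_K\lesssim\mathcal T_1^{1/2}$ for the Laplacian kernel in every dimension.*

**Corollary 2 (Bounded densities).** *Let Assumption 1 hold with $0<\alpha<1$. Let $\rho,\nu\in\mathcal P([0,1]^d)$ have densities with values in $[b_0,b_1]\subset(0,\infty)$. With constants that may also depend on $b_0,b_1$,*
$$W_K(\rho,\nu)\asymp\|\rho-\nu\|_{H^{-\alpha}(\mathbb R^d)}.$$

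**Corollary 3 (Kernel Gaussian-Sinkhorn divergence).** *Let Assumption 1 hold with $0<\alpha<1$. There are $c,C>0$ such that, for all $\epsilon>0$ and $\rho,\nu\in\mathcal P([0,1]^d)$,*
$$cD_{\alpha,m}^2(\rho,\nu)-C\epsilon^{\frac{2\alpha}{d+2\alpha}}\le S^\epsilon_K(\rho,\nu)\le CD_{\alpha,m}^2(\rho,\nu)+C\epsilon^{\frac{2\alpha}{d+2\alpha}}.$$

**Discussion of results.** On the densities of Corollary 2, passing from $\epsilon=\infty$ to $\epsilon=0$ gains exactly $d/2$ derivatives. For the Laplacian kernel, the norm changes from $H^{-(d+1)/2}$ to $H^{-1/2}$. The ordinary 2-Wasserstein distance corresponds to order $-1$ [17].

The dimension-independent exponent in the lower bound of Corollary 1 is special to $\epsilon=0$. For $\epsilon>0$, the empirical measure $\hat\rho_n$ of the uniform law $\rho$ on the cube satisfies $S_K^\epsilon(\hat\rho_n,\rho)=O(n^{-1/2})$ in probability [14], while $\mathcal T_1(\hat\rho_n,\rho)\gtrsim n^{-1/d}$. A bound $\mathcal T_1\lesssim(S^\epsilon_K)^\theta$ therefore forces $\theta\le2/d$. This argument was used for the MMD in [21].

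We do not track the dependence of the constants on $d$, and we do not obtain a replacement for Theorem 2 when $\alpha\ge1$.

## 4 Finite sample approximations

Let $\hat\rho_n,\hat\rho_n'$ be the empirical measures of two independent i.i.d. samples of size $n$ from $\rho$. Then $\mathcal N_{\hat\rho_n}$ is the empirical Gaussian measure studied in [14].

**Theorem 4 (Sampling error for every distribution).** *Let Assumption 1 hold with $0<\alpha<1$. For all $\rho\in\mathcal P(\mathbb R^d)$ and $n\ge1$,*
$$\mathbb E\,W_K^2(\hat\rho_n,\hat\rho_n')\asymp\mathbb E\,W_K^2(\hat\rho_n,\rho)\asymp\sum_{j\ge0}4^{-\alpha j}\sum_k\int\frac{(\psi_{jk}-\rho_{jk})^2}{n\rho_{jk}+\psi_{jk}}\,d\rho .$$

For $0<q\le d$ and $n\ge2$, define
$$R_q(n)=\begin{cases}n^{-2\alpha/q},&q>2\alpha,\\ n^{-1}\log n,&q=2\alpha,\\ n^{-1},&q<2\alpha.\end{cases}$$

**Theorem 5 (Sharp rates and minimax optimality).** *Let Assumption 1 hold with $0<\alpha<1$. In parts 1 and 2, the constants may also depend on $\rho$ and $q$.*

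1. *If $\sup_{r>0}r^{-q}\rho(B(x,r))<\infty$ on a set of positive $\rho$-measure, then $\mathbb E\,W_K^2(\hat\rho_n,\rho)\gtrsim R_q(n)$. This applies with $q=d$ whenever $\rho$ has a nonzero absolutely continuous part.*
2. *If $\operatorname{supp}\rho$ can be covered by $O(r^{-q})$ balls of radius $r$ for $0<r\le1$, then $\mathbb E\,W_K^2(\hat\rho_n,\rho)\lesssim R_q(n)$. The same bound holds with $q=d>2\alpha$ if $\rho$ has a finite moment of some order $\beta>2\alpha d/(d-2\alpha)$.*
3. *If $d>2\alpha$, then*
$$\inf_{\hat G}\ \sup_{\rho\in\mathcal P([0,1]^d)}\mathbb E\,W_2^2(\hat G,\mathcal N_\rho)\asymp n^{-2\alpha/d},$$
*where $\hat G$ ranges over all estimators based on $n$ samples with values in $\mathcal P_2(\mathcal H_K)$.*

**Discussion of results.** These theorems settle the sample complexity question of [14, Section 4.3] for kernels of smoothness $\alpha<1$. The rate is governed by the intrinsic dimension of the data. Part 3 shows that no other covariance estimator improves the worst-case rate.

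Experiment 1 of [14] compares two samples from one mixture of Gaussian densities on $\mathbb R^5$, using the Laplacian kernel. In that setting, our results give
$$\mathbb E\,W_K^2(\hat\rho_n,\hat\rho_n')\asymp n^{-1/5},$$
which accounts for the slow convergence reported there.

## 5 Proofs of main results

Throughout, $\sigma=\rho+\nu$ and $\tau=\rho-\nu$, with $\sigma_{jk},\tau_{jk}$ defined accordingly. Since $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$,
$$h_j^2\le\sum_k\frac{\tau_{jk}^2}{\sigma_{jk}}\le2h_j^2.\tag{2}$$

We use the following standard facts about B-splines [3, Chapter 4]. The function $N_m$ is of class $C^{m-2}$, positive on $(0,m)$, zero elsewhere, and symmetric about $m/2$. It equals $t^{m-1}/(m-1)!$ on $[0,1]$. Its integer translates sum to $1$ and form a Riesz sequence in $L^2$. Finally,
$$N_m(t)=2^{1-m}\sum_{i=0}^m\binom mi N_m(2t-i).$$
The binomial coefficients with even $i$ sum to $2^{m-1}$, as do those with odd $i$. Hence there are numbers $p_l\ge0$, $l\in\mathbb Z^d$, with
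$$\psi_{jk}=\sum_lp_{l-2k}\,\psi_{j+1,l},\qquad\sum_kp_{l-2k}=1.\tag{3}$$

### 5.1 Proof of the multiscale characterization

We first describe $W_K$ through quadratic test functions. For a self-adjoint finite-rank operator $A$ on $\mathcal H_K$ and $b\in\mathcal H_K$, let
$$Q(u)=\tfrac12\langle u,Au\rangle+\langle b,u\rangle,\qquad f_Q=Q\circ\Phi,$$
$$v_x=\nabla Q(\Phi(x))=A\Phi(x)+b,\qquad\mathcal E(Q)=\int\|v_x\|^2\,d\sigma(x).$$
Since $A$ is self-adjoint,
$$Q(u)-Q(w)=\tfrac12\langle\nabla Q(u)+\nabla Q(w),u-w\rangle.\tag{4}$$

**Lemma 1.** *(i) For every $Q$, $|\int f_Q\,d\tau|\le W_K(\rho,\nu)\,\mathcal E(Q)^{1/2}$.*

*(ii) If $M\geq0$ and $|\int f_Q\,d\tau|\le M\,\mathcal E(Q)^{1/2}$ for every $Q$, then $W_K(\rho,\nu)\le2M$.*

*Proof.* Both $Q$ and $\|\nabla Q\|^2$ are polynomials of degree at most two. Hence, for $U\sim\mathcal N_\rho$ and $V\sim\mathcal N_\nu$,
$$\int f_Q\,d\tau=\mathbb E[Q(U)-Q(V)],\qquad\mathcal E(Q)=\mathbb E\|\nabla Q(U)\|^2+\mathbb E\|\nabla Q(V)\|^2.$$
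Part (i) follows by applying (4) and the Cauchy-Schwarz inequality to an optimal coupling.

For (ii), let $P$ be a finite-rank orthogonal projection and let $\eta>0$. Put $m_1=P\mu_\rho$ and $m_2=P\mu_\nu$. On the range of $P$, the optimal coupling of $\mathcal N(m_1,PC_\rho P+\eta P)$ and $\mathcal N(m_2,PC_\nu P+\eta P)$ has the form $V=m_2+B(U-m_1)$, with $B$ symmetric positive definite. Choose
$$A=2(I-B)(I+B)^{-1},\qquad b=m_1-m_2-\tfrac12A(m_1+m_2).$$
Then $A$ has operator norm at most $2$, and $\nabla Q(\frac{U+V}2)=U-V$. Consequently $\nabla Q(U)=(I+\frac A2)(U-V)$ and $\nabla Q(V)=(I-\frac A2)(U-V)$, so that
$$Q(U)-Q(V)=\|U-V\|^2,\qquad\|\nabla Q(U)\|^2+\|\nabla Q(V)\|^2\le4\|U-V\|^2.$$

The pairs $(A,b)$ stay bounded as $\eta\to0$. Pass to a subsequential limit and extend $A$ by zero on $\ker P$. This gives $Q$ with
$$\int f_Q\,d\tau=w_P^2,\qquad \mathcal E(Q)\le4w_P^2,\qquad\text{where } w_P=W_2(P_\#\mathcal N_\rho,P_\#\mathcal N_\nu).$$
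The hypothesis yields $w_P\le2M$. Finally, $w_P\to W_K(\rho,\nu)$ as $P\uparrow I$. ∎

The restriction $\alpha<1$ enters through the following inequality for nonnegative sequences:
$$\sum_{j\ge-1}4^{\alpha j}\Big(\sum_{l\ge0}\min(1,2^{l-j})\,a_l\Big)^2\lesssim\sum_{l\ge0}4^{\alpha l}a_l^2.\tag{5}$$
It is Young's convolution inequality for the sequence $\min(2^{\alpha i},2^{(\alpha-1)i})$, $i\in\mathbb Z$, which is summable exactly when $0<\alpha<1$.

Put $r_j=m2^{-j}$ for $j\ge0$, and $r_{-1}=\infty$.

**Lemma 2.** *Let $0<\alpha<1$ and $o_j(u,x)=\sup\{|u(y)-u(x)|:|y-x|_\infty\le r_j\}$. For all $u\in\mathcal H_K$ and $x\in\mathbb R^d$,*
$$\sum_{j\ge-1}4^{\alpha j}o_j(u,x)^2\lesssim\|u\|^2.$$

*Proof.* Let $\Omega_0=\{|\xi|<1\}$ and $\Omega_l=\{2^{l-1}\le|\xi|<2^l\}$ for $l\geq1$. Put $a_l=\int_{\Omega_l}|\hat u|$. Since $\int_{\Omega_l}\langle\xi\rangle^{-2s}d\xi\lesssim4^{-\alpha l}$, the Cauchy-Schwarz inequality gives $\sum_l4^{\alpha l}a_l^2\lesssim\|u\|_{H^s}^2$. Fourier inversion gives $o_j(u,x)\lesssim\sum_l\min(1,2^{l-j})a_l$. Now apply (5). ∎

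The next proposition is the main step. Its hypothesis is a variant of the fractional Hajłasz gradient condition of Koskela, Yang and Zhou [10]. The positivity in (3) permits a martingale argument, which requires no regularity of $\sigma$.

**Proposition 1.** *Let $f$ be a bounded Borel function. Let $g_j\ge0$, $j\ge-1$, be Borel functions such that*
$$|f(x)-f(y)|\le g_j(x)+g_j(y)\qquad\text{whenever }|x-y|_\infty\le r_j.\tag{6}$$
*If $G^2=\sum_{j\ge-1}4^{\alpha j}\int g_j^2\,d\sigma$ is finite, then $|\int f\,d\tau|\le4\,G\,D_{\alpha,m}(\rho,\nu)$.*

*Proof.* Fix $J\geq0$ and let $X\sim\sigma/2$. Define a Markov chain $X\to Z_J\to\cdots\to Z_0\to Z_{-1}$ by
$$\mathbb P(Z_J=k\mid X)=\psi_{Jk}(X),\qquad\mathbb P(Z_j=k\mid Z_{j+1}=l)=p_{l-2k}\quad(0\le j<J),$$
with $Z_{-1}$ constant. By (3), $\mathbb P(Z_j=k\mid X)=\psi_{jk}(X)$ for all $0\le j\le J$.

Let $\theta=d\tau/d\sigma$, so that $|\theta|\le1$ and $\mathbb E\theta(X)=0$. Put
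$$f_j=\mathbb E[f(X)\mid Z_j],\qquad \theta_j=\mathbb E[\theta(X)\mid Z_j].$$
For $j\geq 0$, the event $Z_j=k$ has probability $\sigma_{jk}/2$, and on it $\theta_j=\tau_{jk}/\sigma_{jk}$. Thus (2) gives $\mathbb E\theta_j^2\le h_j^2$.

Let $X'$ be a conditionally independent copy of $X$ given $Z_j$. Then $|X-X'|_\infty\le r_j$ almost surely, because for $j\ge0$ both points lie in the support of $\psi_{j,Z_j}$. By (6),
$$\mathbb E(f(X)-f_j)^2=\tfrac12\mathbb E(f(X)-f(X'))^2\le2\,\mathbb E g_j(X)^2=\int g_j^2\,d\sigma.\tag{7}$$

By the Markov property, conditioning a function of $X$ on $(Z_j,Z_{j-1})$ is the same as conditioning it on $Z_j$. This has two consequences. First,
$$\tfrac12\int f\,d\tau=\mathbb E[f(X)\theta(X)]=\mathbb E[(f(X)-f_J)\theta(X)]+\sum_{j=0}^J\mathbb E[(f_j-f_{j-1})\theta_j].$$
Second, $f_j-f_{j-1}$ is a conditional expectation of $f(X)-f_{j-1}$, so by (7) its $L^2$ norm is at most $\|g_{j-1}\|_{L^2(\sigma)}$. Therefore
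$$\Big|\int f\,d\tau\Big|\le2\|g_J\|_{L^2(\sigma)}+2\sum_{j=0}^J\|g_{j-1}\|_{L^2(\sigma)}\,h_j\le2^{1-\alpha J}G+2^{1+\alpha}G\,D_{\alpha,m}.$$
Let $J\to\infty$. ∎

**Lemma 3.** *Let $\varphi\in C_c^r(\mathbb R^d)$ for an integer $r>s$, and put $\varphi_{jk}(x)=\varphi(2^jx-k)$. For finitely supported coefficients, with a constant that may also depend on $\varphi$,*
$$\Big\|\sum_{j\ge0,\,k}a_{jk}\varphi_{jk}\Big\|^2\lesssim\sum_{j,k}4^{\alpha j}a_{jk}^2 .$$

*Proof.* This is a standard estimate. Let $u_j=\sum_ka_{jk}\varphi_{jk}$ and $t_j=2^{-j}\langle\xi\rangle$. At each level the supports have bounded overlap, so
$$\int(1+t_j^{2r})|\hat u_j|^2\,d\xi\asymp\|u_j\|_{L^2}^2+4^{-jr}\|u_j\|_{H^r}^2\lesssim2^{-jd}\sum_ka_{jk}^2.$$
By the Cauchy-Schwarz inequality,
$$\langle\xi\rangle^{2s}\Big|\sum_j\hat u_j\Big|^2\le\Big(\sum_j\frac{t_j^{2s}}{1+t_j^{2r}}\Big)\sum_j4^{js}(1+t_j^{2r})|\hat u_j|^2.$$
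The first factor is bounded uniformly in $\xi$, since $0<s<r$. Integrate and use $4^{js}2^{-jd}=4^{\alpha j}$. ∎

**Proof of Theorem 2.** (i) *Upper bound.* Fix $Q$. Each $v_x$ is a function in $\mathcal H_K$. By (4) and the reproducing property,
$$f_Q(x)-f_Q(y)=\tfrac12\big[v_x(x)-v_x(y)\big]+\tfrac12\big[v_y(x)-v_y(y)\big].$$
Thus (6) holds with $g_j(x)=o_j(v_x,x)$. These functions are Borel, since $v_x(y)$ is jointly continuous. Lemma 2, applied for each $x$ with $u=v_x$, gives $G^2\lesssim\mathcal E(Q)$. Proposition 1 and Lemma 1(ii) now yield $W_K\lesssim D_{\alpha,m}$.

(ii) *Lower bound for one large order.* For any $m\geq3$, let $\varphi=\sqrt{\psi_{00}}$, so that $\varphi_{jk}^2=\psi_{jk}$. Fix a finite set $F$ of indices $(j,k)$. Put $c_{jk}=4^{-\alpha j}\tau_{jk}/\sigma_{jk}$ on $F$ and $c_{jk}=0$ elsewhere, and let $f=\sum c_{jk}\psi_{jk}$. Then
$$\Sigma_F:=\sum_F4^{-\alpha j}\frac{\tau_{jk}^2}{\sigma_{jk}}=\int f\,d\tau=\sum_{j,k}4^{\alpha j}c_{jk}^2\sigma_{jk}.\tag{8}$$
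By (2), it suffices to show that $\Sigma_F\lesssim W_K^2$ uniformly in $F$.

Choose an integer $r>s$, and first take $m=m_0:=2r+3$. Near $0$, the function $\sqrt{N_m}$ is a multiple of $t_+^{r+1}$, and the behavior near $m$ is symmetric. Hence $\varphi\in C_c^r$. Take $A=\sum c_{jk}\,\varphi_{jk}\otimes\varphi_{jk}$ and $b=0$. Then
$$f_Q=f/2,\qquad v_x=\sum_{j,k} c_{jk}\varphi_{jk}(x)\varphi_{jk}.$$
Lemma 3 gives $\|v_x\|^2\lesssim\sum4^{\alpha j}c_{jk}^2\psi_{jk}(x)$, so $\mathcal E(Q)\lesssim\Sigma_F$ by (8). By Lemma 1(i), $\Sigma_F\lesssim W_K\Sigma_F^{1/2}$. Thus $D_{\alpha,m_0}\lesssim W_K$.

(iii) *Lower bound for every $m\ge3$.* In this case $\varphi$ is bounded and Lipschitz. We have
$$f(x)-f(y)=\sum_{j,k}c_{jk}\big(\varphi_{jk}(x)+\varphi_{jk}(y)\big)\big(\varphi_{jk}(x)-\varphi_{jk}(y)\big).$$
Hence $f$ satisfies (6), for the radii belonging to the order $m_0$, with
$$g_i(x)=C\sum_{j\ge0}\min(1,2^{j-i})\sum_k|c_{jk}|\varphi_{jk}(x).$$
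For each $x$ and $j$, the inner sum has at most $m^d$ nonzero terms. By (5),
$$\sum_{i\geq-1}4^{\alpha i}g_i(x)^2\lesssim\sum_{j,k}4^{\alpha j}c_{jk}^2\psi_{jk}(x),$$
so $G^2\lesssim\Sigma_F$. Proposition 1 at order $m_0$, together with step (ii), gives $\Sigma_F\lesssim\Sigma_F^{1/2}D_{\alpha,m_0}\lesssim\Sigma_F^{1/2}W_K$. ∎

*Remark.* Theorem 2 also holds for the Bures distance between the uncentered operators $C_\rho+\mu_\rho\otimes\mu_\rho$ used in [1, 2]. For that distance, Lemma 1 holds with $b=0$ throughout, and step (ii) uses only $b=0$.

### 5.2 Proof of the sharpness of the threshold

The next lemma says that if a nonnegative sequence is almost affine over a long range, then its middle term is close to the quadratic mean of its two neighbors.

**Lemma 4.** *Let $M\geq1$, let $a_{-M},\dots,a_M\ge0$, and put $e=\sum_{|i|<M}|a_{i+1}-2a_i+a_{i-1}|$. Then*
$$\Big|\sqrt{(a_1^2+a_{-1}^2)/2}-a_0\Big|\le\frac{|a_1-a_{-1}|}{2M}+3e.$$

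*Proof.* Put $\bar a=(a_1+a_{-1})/2$ and $\delta=(a_1-a_{-1})/2$. The square root equals $\sqrt{\bar a^2+\delta^2}$, and $|\bar a-a_0|\le e$.

Every increment $a_{i+1}-a_i$ is within $e$ of $\delta$. Hence $0\le a_{\pm M}\le\bar a\pm M\delta+Me$, which gives $|\delta|\le\bar a/M+e$.

If $|\delta|\le2e$, then $\sqrt{\bar a^2+\delta^2}-\bar a\le2e$. Otherwise $0<|\delta|\le2\bar a/M$, and then $\sqrt{\bar a^2+\delta^2}-\bar a\le\delta^2/(2\bar a)\le|\delta|/M$. ∎

**Proof of Theorem 3.** We show that (1) forces a curve in Hilbert space to bend at every location and scale. We then use a telescoping argument of the kind known as coarse differentiation [4].

Identify $x\in[0,1]$ with $xe_1$, and put $\omega(t)=\|\Phi(x+t)-\Phi(x)\|^2$. For the kernels in question,
$$0<\omega(t)\lesssim t^2\log(2/t),\qquad0<t\le1.\tag{9}$$
For $\alpha\ge1$, this follows from $\omega(t)=2\int(1-\cos t\xi_1)\lambda(\xi)\,d\xi$ and $0<\lambda(\xi)\lesssim\langle\xi\rangle^{-d-2}$. For the Gaussian kernel it is immediate.

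By Theorem 1, $W_K^2(\delta_x,\nu)=\int\|\Phi(y)-\Phi(x)\|^2d\nu(y)$. In particular,
$$W_K^2(\delta_x,\delta_{x+t})=W_K^2\big(\delta_x,\tfrac12(\delta_{x-t}+\delta_{x+t})\big)=\omega(t).\tag{10}$$

Suppose that (1) holds. Choose an integer $M\ge2C/c$ and put $N=2M$. The measures $T\delta_x$, with $x\in[0,1]$ an $N$-adic rational, form a countable family. They are therefore dominated by a single probability measure $\Lambda$. Let
$$u(x)=(d(T\delta_x)/d\Lambda)^{1/2}\in L^2(\Lambda).$$

Fix $l\ge1$ and $t=N^{-l}$. Let $x$ be the center of an $N$-adic subinterval of $[0,1]$ of length $Nt$, and put
$$w_i=u(x+(i+1)t)-u(x+it),\qquad -M\le i<M.$$
By (1) and (10), $\|w_i\|_2\le C\sqrt{\omega(t)}$. Apply Lemma 4 pointwise with $a_i=u(x+it)$ and take $L^2(\Lambda)$ norms. The left side becomes the Hellinger distance between the images under $T$ of the second pair in (10). Thus
$$c\sqrt{\omega(t)}\le\frac CM\sqrt{\omega(t)}+3\sum_{|i|<M}\|w_i-w_{i-1}\|_2 .$$
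The last sum is therefore at least $c\sqrt{\omega(t)}/6$. It is also at most $2\sqrt N\,(\sum_i\|w_i-\bar w\|_2^2)^{1/2}$, where $\bar w$ is the average of the $w_i$. With $\eta=c^2/(144N^2C^2)\in(0,1)$, we obtain
$$\sum_i\|w_i\|_2^2-\frac1N\Big\|\sum_iw_i\Big\|_2^2=\sum_i\|w_i-\bar w\|_2^2\ge\frac{c^2\omega(t)}{144N}\ge\eta\sum_i\|w_i\|_2^2.$$

Let $E_l=\sum_{0\le i<N^l}\|u((i+1)N^{-l})-u(iN^{-l})\|_2^2$. Summing the last inequality over all subintervals of length $Nt$ gives $E_{l-1}\le(1-\eta)NE_l$. Consequently,
$$0<c^2\omega(1)\le E_0\le(1-\eta)^lN^lE_l\le C^2(1-\eta)^lN^{2l}\omega(N^{-l}).$$
By (9), the right side tends to $0$ as $l\to\infty$, a contradiction. ∎

### 5.3 Proofs of the comparison results

For $0<\alpha<1$, Assumption 1 gives
$$\|\Phi(x)-\Phi(y)\|^2=2\int\big(1-\cos\xi\cdot(x-y)\big)\lambda(\xi)\,d\xi\asymp\min(1,|x-y|)^{2\alpha}.\tag{11}$$

**Proof of Corollary 1.** Let $f$ be 1-Lipschitz for the metric $\min(1,|x-y|)^\beta$. Then (6) holds with the constant functions $g_j=C2^{-\beta j}$, and $G\lesssim1$ because $\beta>\alpha$. Proposition 1, Theorem 2 and Kantorovich-Rubinstein duality give $\mathcal T_\beta\lesssim W_K$.

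For any coupling $(X,Y)$ of $\rho$ and $\nu$, identity (4) gives
$$\Big|\int f_Q\,d\tau\Big|^2\le\mathcal E(Q)\,\mathbb E\|\Phi(X)-\Phi(Y)\|^2.$$
Lemma 1(ii) and (11) yield the upper bound, which also follows from Gelbrich's inequality [8].

By (11), pairs of Dirac measures attain the upper bound. For the lower bound, take $\rho_t=(\frac12+t)\delta_0+(\frac12-t)\delta_{e_1}$ with $0<t<1/4$. Then $\mathcal T_\beta(\rho_t,\rho_0)=t$. By data processing, $h_j(\rho_t,\rho_0)\le\mathrm{Hel}(\rho_t,\rho_0)\lesssim t$ for all $j$, so $W_K(\rho_t,\rho_0)\lesssim t$. ∎

**Proof of Corollary 2.** Let $P_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the closed span of $(\psi_{jk})_k$. If $\sigma_{jk}\ne0$, the support of $\psi_{jk}$ contains a dyadic subcube of $[0,1]^d$ of side $2^{-j}$. Hence $\sigma_{jk}\asymp2^{-jd}$. By (2) and the Riesz property,
$$h_j^2\asymp2^{jd}\sum_k\tau_{jk}^2\asymp\|P_j\tau\|_2^2.$$
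The ranges of the $P_j$ are nested, so
$$D_{\alpha,m}^2\asymp\|P_0\tau\|_2^2+\sum_{j\ge0}4^{-\alpha j}\|(P_{j+1}-P_j)\tau\|_2^2 .$$
For a 1-regular multiresolution analysis, such as this one, the right side is comparable to $\|\tau\|_{H^{-\alpha}}^2$ whenever $|\alpha|<1$ [12, Chapter 2]. Theorem 2 completes the proof. ∎

**Proof of Corollary 3.** Put $\gamma=2\alpha/d$. For $N\geq 1$, let $P$ project onto the span of the features of a grid in $[0,1]^d$ with at most $N$ points and mesh $O(N^{-1/d})$. By (11), the decreasing eigenvalues $\lambda_i(C_\rho)$ satisfy
$$N\lambda_{2N}(C_\rho)\le\sum_{i>N}\lambda_i(C_\rho)\le\int\|(I-P)\Phi\|^2d\rho\lesssim N^{-\gamma}.$$
Thus $\lambda_i(C_\rho)\lesssim i^{-1-\gamma}$, uniformly in $\rho\in\mathcal P([0,1]^d)$. The singular values of $C_\rho^{1/2}C_\nu^{1/2}$ satisfy $s_{2i-1}\le\sqrt{\lambda_i(C_\rho)\lambda_i(C_\nu)}$, so also $s_i\lesssim i^{-1-\gamma}$.

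In Theorem 1 we have $0\le\chi(t)\le3\log(1+t)$. Therefore
$$0\le\mathrm{OT}^\epsilon(\mathcal N_\rho,\mathcal N_\nu)-W_K^2(\rho,\nu)\lesssim\epsilon\int_0^\infty\log\Big(1+\frac{C}{\epsilon x^{1+\gamma}}\Big)dx\lesssim\epsilon^{\gamma/(1+\gamma)}.$$
Applying this to the pairs $(\rho,\nu)$, $(\rho,\rho)$ and $(\nu,\nu)$ gives $|S^\epsilon_K-W_K^2|\lesssim\epsilon^{2\alpha/(d+2\alpha)}$. Now use Theorem 2. ∎

### 5.4 Proofs for the finite sample approximations

**Lemma 5.** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. nonnegative random variables with mean $p\in(0,\infty)$, and let $\bar Y=\frac1n\sum_{i=1}^n Y_i$. With absolute constants,*
$$\mathbb E\big(\sqrt{\bar Y}-\sqrt p\big)^2\asymp\mathbb E\,\frac{(Y-p)^2}{np+Y}.$$

*Proof.* By homogeneity, we may take $p=1$. Let $\zeta(z)=e^{-z}-1+z$. On $[-1,\infty)$,
$$0\le\zeta(z)\le|z|,\qquad\zeta(z)\asymp\frac{z^2}{2+z}\asymp(\sqrt{1+z}-1)^2 .$$
Put $a=n\,\mathbb E\zeta((Y-1)/n)$. Then $a\le\mathbb E|Y-1|\le2$, and $a\asymp\mathbb E[(Y-1)^2/(n+Y)]$. By independence,
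$$\mathbb E\zeta(\bar Y-1)=(1+a/n)^n-1.$$
This quantity lies between $a$ and $e^a-1\le4a$. ∎

**Proof of Theorem 4.** The second equivalence follows from Theorem 2 and Lemma 5, applied to $Y=\psi_{jk}(X)$ with $X\sim\rho$. Indices with $\rho_{jk}=0$ contribute nothing to either side.

For the first equivalence, the triangle inequality gives $\mathbb EW_K^2(\hat\rho_n,\hat\rho_n')\le4\,\mathbb EW_K^2(\hat\rho_n,\rho)$. Conversely, $D_{\alpha,m}^2$ is convex in its second argument. Jensen's inequality gives $\mathbb ED_{\alpha,m}^2(\hat\rho_n,\hat\rho_n')\ge\mathbb ED_{\alpha,m}^2(\hat\rho_n,\rho)$, and Theorem 2 applies. ∎

**Proof of Theorem 5.** Let $V_j$ be the sum over $k$ in Theorem 4. Summing geometric series gives
$$\sum_{j\ge0}4^{-\alpha j}\min(1,2^{jq}/n)\asymp R_q(n).\tag{12}$$

(1) There are $L<\infty$ and a set $E$ with $\rho(E)>0$ such that $\rho(B(x,r))\le Lr^q$ for all $x\in E$ and $r>0$. Given $x\in E$ and $j$, choose $k$ with $\psi_{jk}(x)\ge m^{-d}$. Then $\rho_{jk}\lesssim2^{-jq}$. Hence $\rho_{jk}\le m^{-d}/2$ for all $j\ge j_0$, with $j_0$ independent of $x$.

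For these $j$, the $k$th integrand at $x$ is $\gtrsim(1+n2^{-jq})^{-1}$. Integrating the sum of the integrands over $E$ gives $V_j\gtrsim\min(1,2^{jq}/n)$. Omitting the terms $j<j_0$ changes (12) by at most a constant factor, which proves the lower bound. The last assertion holds because the maximal function of a finite measure is finite Lebesgue-almost everywhere.

(2) Since $0\le\psi_{jk}\le1$,
$$\int\frac{(\psi_{jk}-\rho_{jk})^2}{n\rho_{jk}+\psi_{jk}}\,d\rho\le\min\Big(\frac{\operatorname{Var}_\rho\psi_{jk}}{n\rho_{jk}},\int|\psi_{jk}-\rho_{jk}|\,d\rho\Big)\le\min(1/n,2\rho_{jk}).$$
Under the covering assumption, only $O(2^{jq})$ of the numbers $\rho_{jk}$ are nonzero. Thus $V_j\lesssim\min(1,2^{jq}/n)$, and (12) applies. The constant depends on $\rho$ only through the covering bound.

Under the moment assumption, split $\rho$ over the unit ball ($l=0$) and the shells $\{2^{l-1}\le|x|<2^l\}$, $l\geq 1$. These pieces have masses $w_l\lesssim2^{-\beta l}$. Subadditivity of $t\mapsto\min(1/n,2t)$ gives
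$$V_j\lesssim\sum_l\min(w_l,2^{(j+l)d}/n).$$
With $\gamma=2\alpha/d<1$, summation over $j$ yields
$$\sum_j4^{-\alpha j}V_j\lesssim n^{-\gamma}\sum_l2^{2\alpha l}w_l^{1-\gamma}.$$
The series converges because $\beta(1-\gamma)>2\alpha$.

(3) The upper bound follows from part 2 with $q=d$, uniformly over $\mathcal P([0,1]^d)$.

For the lower bound, take $m=3$ and $N=100n$. Choose $j$ with $2^{jd}\asymp N$ such that $(3\cdot2^{-j}\mathbb Z^d)\cap[0,1]^d$ contains $2N$ distinct points $x_i^\pm$, $1\le i\le N$. For $z\in\{-1,1\}^N$, put
$$\rho^z=\frac1{4N}\sum_{i=1}^N\big[(2+z_i)\delta_{x_i^+}+(2-z_i)\delta_{x_i^-}\big].$$
No $\psi_{jk}$ is positive at two of these points, so $h_j(\rho^z,\rho^{z'})=\mathrm{Hel}(\rho^z,\rho^{z'})$.

By the Varshamov-Gilbert bound [20, Chapter 2], there are at least $2^{N/8}$ sign vectors with pairwise Hamming distances at least $N/8$. By Theorem 2, the corresponding measures $\mathcal N_{\rho^z}$ have pairwise squared $W_2$ distances $\gtrsim4^{-\alpha j}\asymp n^{-2\alpha/d}$.

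On the other hand, $\mathrm{KL}((\rho^z)^{\otimes n}\|(\rho^{z'})^{\otimes n})\le n\log3$. By Fano's inequality, every test among these hypotheses has average error probability at least
$$1-\frac{n\log3+\log2}{(N/8)\log2}\ge\frac12.$$
Applying this to the test that selects the $\mathcal N_{\rho^z}$ nearest to $\hat G$ proves the lower bound. ∎
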